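\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\avg}{\tfrac1m\textstyle\sum_i}
\newcommand{\rms}[1]{\|#1\|_{[2]}}
\newcommand{\four}[1]{\|#1\|_{[4]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{Decentralized Lookahead Newton Method\\ with Optimal Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized optimization, agents minimize the average of their private functions by exchanging messages over a network. We determine, up to a constant factor, the worst-case number of communication rounds that deterministic second-order methods need when the average is convex and the local Hessians are Lipschitz. Agafonov et al.\ (2026) reach accuracy $\e$ in $O(\e^{-1/2}\log(1/\e))$ rounds. We reach it in $O(\e^{-2/7})$ rounds. This is the optimal rate of non-distributed second-order methods, with no logarithmic loss for consensus. The bound does not depend on the dimension or the number of agents. A lower bound matches its dependence on the accuracy, on the mixing time, and on the spread of the local Lipschitz constants, for both static and time-varying networks. The method starts averaging Taylor models at predicted future iterates, so that many consensus procedures overlap in time. The size of a message exceeds that of one Hessian only by an iterated logarithm of any prescribed order. For strongly convex objectives, we lower the exponent of the condition number from $1/3$ to $2/7$, replace a factor $\log^2(1/\e)$ by an additive logarithm, and do not assume bounded iterates.
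\end{abstract}

\section{Introduction}

A network of $m$ nodes, whose links may change between rounds, has to solve
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where only node $i$ can evaluate $f_i$ and its first two derivatives. We ask how many communication rounds this takes. Below, $L$ bounds the average and $\kappa L$ the maximum of the Lipschitz constants of the local Hessians, $R$ bounds the initial distance to a solution, and $Q=LR^3/\e$. The network enters through its mixing time $\Gamma$, defined in Section~\ref{sec:setup}.

\textbf{First-order methods.}
For smooth strongly convex local functions, the optimal number of rounds is the centralized iteration count times the mixing time \cite{scaman,ksr,adom}. Methods that imitate a centralized algorithm by repeated averaging, such as \cite{mudag}, lose a logarithmic factor. When the complexity is expressed through global constants, a logarithm of the ratio between local and global smoothness is unavoidable. This was shown in \cite{kkry} for static networks and in \cite{yk} for time-varying ones.

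\textbf{Non-distributed Newton.}
Cubic regularization needs $O(\e^{-1/2})$ iterations \cite{np}, and its accelerated form needs $O(\e^{-1/3})$ \cite{nesterov}. Monteiro and Svaiter \cite{ms} obtained the exponent $2/7$ using a line search, which was later removed \cite{carmon22,kg}. The resulting bound $O(Q^{2/7})$ is optimal \cite{ass}.

\textbf{Decentralized Newton.}
Uribe and Jadbabaie \cite{uribe} solve each cubic subproblem over the network. Daneshmand et al.\ \cite{daneshmand} avoid sending Hessians, and their rate depends on the similarity of the local functions. Hu et al.\ \cite{hu} combine gradient regularization with Hessian tracking and a logarithmic number of consensus rounds per iteration, assuming bounded iterates. The closest work is that of Agafonov et al.\ \cite{source}, who average iterates, gradients and Hessians to high accuracy before every cubic step. Their bounds, shown in Table~\ref{tab:rates}, are the best that we know of in the literature for this setting.

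\textbf{Why the consensus logarithm is hard to remove.}
A natural improvement of \cite{source} is to insert its consensus routine into an optimal method. This changes the exponent but keeps the logarithm, even with tracking. Informally, consecutive query points of an $N$-step optimal method are about $R/N$ apart, whereas a Taylor model is accurate enough only within distance $R/N^{3/2}$. Every step therefore creates a disagreement that must be reduced by a power of $N$. Our starting point is that most of this motion is momentum, which can be predicted. Averaging for a future step can begin early and be corrected as the prediction improves.

\textbf{Our contribution.}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
 & Convex & $\mu$-strongly convex\\
\midrule
Agafonov et al.\ \cite{source}
 & $\Gamma\,(LD^3/\e)^{1/2}\log\frac1\e$
 & $\Gamma\,(L\bar R/\mu)^{1/3}\log^2\frac1\e$\\
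Theorems~\ref{thm:convex} and~\ref{thm:strong}
 & $\Gamma\log(2\kappa)\,(LR^3/\e)^{2/7}$
 & $\Gamma\log(2\kappa)\bigl((LR/\mu)^{2/7}+\log\frac1\e\bigr)$\\
Lower bound (Theorem~\ref{thm:lower})
 & $\Gamma\log(2\kappa)\,(LR^3/\e)^{2/7}$
 & $\Gamma\log(2\kappa)\,(LR/\mu)^{2/7}$\\
\bottomrule
\end{tabular}
\caption{Communication rounds for small $\e$, up to constant factors. Here $D$ is the radius of a sublevel set and $\bar R$ is an assumed bound on the iterates; both are at least the initial distance to the solution. The logarithms in the first row also contain $m$ and $d$.}
\label{tab:rates}
\end{table}

\begin{itemize}
\item For convex $f$ we give a deterministic method that uses $O(\Gamma\log(2\kappa)\,Q^{2/7})$ rounds, plus a term independent of $\e$ (Theorem~\ref{thm:convex}). For any fixed $j$, messages contain $O(d^2\log^{(j)}Q)$ numbers and each node makes $O(Q^{2/7}\log^{(j)}Q)$ oracle calls, again up to an additive term. Here $\log^{(j)}$ is the $j$-fold logarithm. The local functions need not be convex or have Lipschitz gradients.
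\item For strongly convex $f$ we obtain the bound in Table~\ref{tab:rates} with no assumption on the trajectory (Theorem~\ref{thm:strong}). Removing this assumption from an accelerated analysis is listed as open in \cite{source}.
\item We prove that $\Omega(\Gamma\log(2\kappa)\,Q^{2/7})$ rounds are necessary, even with messages of unlimited size (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from earlier work. Our reference scheme is an accelerated proximal method \cite{ms} with the damping of \cite{carmon22}, a predetermined schedule as in \cite{kg}, and steps of controlled length as in \cite{ball}. Tracking the coefficients of quadratic models goes back to Newton--Raphson consensus \cite{nrc}; see \cite{diging} for gradient tracking. Refining many steps of a trajectory at once is the principle of parallel-in-time methods \cite{parareal,mgrit}. Placing a solver inside an accelerated proximal loop is the idea of Catalyst \cite{catalyst}, and is also used for lazy Hessians \cite{lazy}. Lemma~\ref{lem:cutoff} uses a classical integral formula for the perturbation of spectral subspaces \cite[Ch.~VII]{bhatia}. The lower bound combines the chain and resisting oracle of \cite{ass}, the splitting of \cite{as15,scaman}, and the idea of \cite{kkry,yk} of placing the two parts on small distant sets. The main new step is Lemma~\ref{lem:lookahead}, which shows that a constant amount of mixing per step suffices.

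\textbf{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lookahead} constructs a method with the optimal number of rounds but very large messages. Section~\ref{sec:nested} shrinks the messages and states the upper bounds. Section~\ref{sec:lower} gives the lower bound. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem setup and notation}\label{sec:setup}

All nodes start at a common point $x^0$ and know the parameters $R,L,\kappa,\zeta,\tau,\lambda$ introduced below, as well as $\mu$ when it is used. An oracle call at node $i$ returns $f_i(y)$, $\nabla f_i(y)$ and $\nabla^2f_i(y)$ at a chosen point $y$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\clip_r$ for the projection onto $\{x:\|x\|\le r\}$. Logarithms are natural, and $\log^{(j)}$ is the $j$-fold composition of $x\mapsto\log(e+x)$.

\begin{assumption}\label{as:convex}
The function $f$ is convex and has a minimizer $x^*$ with $\|x^*-x^0\|\le R$.
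\end{assumption}

\textbf{Averaging and disagreement.}
For a family $(u_i)_{i=1}^m$ of vectors or scalars, and a family $(M_i)$ of matrices, put
\[
 \bar u=\avg u_i,\qquad
 \|u_i\|_{[p]}=\bigl(\avg\|u_i\|^p\bigr)^{1/p},\qquad
 \rms{M_i}=\sup_{\|h\|=1}\rms{M_ih}.
\]
The index $i$ inside these norms is a dummy variable. The \emph{disagreement} of a family is $\rms{u_i-\bar u}$, and it is at most $\rms{u_i}$. Points $x_1,\dots,x_m$ form an \emph{$\e$-solution} if $\avg f(x_i)-f(x^*)\le\e$. By convexity this implies $f(\bar x)-f(x^*)\le\e$, which is the criterion of \cite{source}.

\textbf{Smoothness assumptions.}

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L_i$-Lipschitz Hessian. Moreover, $\avg L_i\le L$ and $\max_iL_i\le\kappa L$, where $L>0$ and $\kappa\ge1$.
\end{assumption}

Let $\phi_i(\cdot\,;y)$ be the second-order Taylor polynomial of $f_i$ at $y$. Then
\begin{equation}\label{eq:taylor}
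 \|\nabla f_i(x)-\nabla\phi_i(x;y)\|\le\tfrac{L_i}2\|x-y\|^2,\qquad
 \|\nabla^2 f_i(x)-\nabla^2\phi_i(x;y)\|\le L_i\|x-y\|.
\end{equation}
We measure the initial derivatives by a number $\zeta\ge3$ such that
\[
 \rms{\nabla f_i(x^0)}\le\zeta LR^2,\qquad \rms{\nabla^2f_i(x^0)}\le\zeta LR.
\]
In the notation of \cite{source}, one may take $L=\bar L_2$, $\kappa=L_2^{\max}/\bar L_2\le m$ and $\zeta=3+(\zeta_g+L_1^{\max}R)/(LR^2)$. The choice $L=L_2^{\max}$, $\kappa=1$ is also allowed.

\textbf{Consensus routine.}
In round $k$, neighbors in an undirected graph $\mathcal G^k$ exchange messages. We use the network model of \cite{source}.

\begin{assumption}\label{as:network}
Round $k$ has a doubly stochastic matrix $W^k$ whose off-diagonal entries vanish outside the edges of $\mathcal G^k$. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$, every product $V$ of $\tau$ consecutive matrices satisfies $\|V-\frac1m\mathbf 1\mathbf 1^\top\|\le1-\lambda$.
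\end{assumption}

In general we set $\Gamma=\tau/\lambda$. In the \emph{static case}, where $\tau=1$ and $W^k=W$ is symmetric, we set $\Gamma=\lambda^{-1/2}$. Let $\theta\le1/8$ be the positive absolute constant fixed in the proof of Lemma~\ref{lem:lookahead}, and let
\[
 \rho=\theta/(2\kappa).
\]
A \emph{block} is a group of $O(\Gamma\log(2\kappa))$ rounds in which the nodes apply a linear map $\Mix$ that fixes constant families, preserves averages, and satisfies
\begin{equation}\label{eq:mix}
 \rms{\Mix(u)_i-\bar u}\le\rho^2\rms{u_i-\bar u}.
\end{equation}
In general, $\Mix$ is the product of the matrices $W^k$ of the block. In the static case it is $P_n(W/(1-\lambda))/P_n(1/(1-\lambda))$, where $P_n$ is the Chebyshev polynomial; the denominator is at least $\frac12(1+\sqrt\lambda)^n$. Matrices and quadratic polynomials are mixed coefficientwise. Applying \eqref{eq:mix} to $M_ih$ shows that it also holds for matrices. Several families can be mixed in the same block.

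\section{Decentralized Lookahead Newton}\label{sec:lookahead}

We divide all functions by $L$, so that $L=1$ until Theorem~\ref{thm:convex}. Our methods call each other on regularized subproblems, so we first describe their common input.

\textbf{Local model of the objective.}

\begin{definition}\label{def:instance}
An \emph{instance} with center $c$ and radius $s$ consists of local functions $f_i$ with $L_i$-Lipschitz Hessians and average $f$, such that:
\begin{enumerate}
\item[(I1)] $\rms{\nabla f_i(c)-\nabla f(c)}\le s^2$ and $\rms{\nabla^2f_i(c)-\nabla^2f(c)}\le s$;
\item[(I2)] the nodes hold points $b_i$ with $\bar b=c$ and $\rms{b_i-c}\le s$;
\item[(I3)] for every $n\ge0$, after $n$ further blocks the nodes hold estimates $c_i$ with $\four{c_i-c}\le s\rho^n$.
\end{enumerate}
For real $N\ge1$, the instance is \emph{$N$-regular} if $f$ is $sN^{-7/2}$-strongly convex and its minimizer satisfies $\|x^*-c\|\le s$.
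\end{definition}

No node needs to know $c$ itself. The substitution $f_i\mapsto s^{-3}f_i(s\,\cdot)$ reduces the radius to $1$ and preserves the $L_i$ and regularity.

\begin{definition}\label{def:solver}
An \emph{$(N,\delta)$-solver} is a procedure with a data-independent schedule of blocks that always returns vectors $p_i$ with $\|p_i\|\le s$. On an $N$-regular instance it guarantees
\[
 \rms{p_i-(x^*-c)}\le\delta s .
\]
Its \emph{width} bounds both the number of vectors and quadratic polynomials it mixes in one block, and the number of oracle calls it makes per node between two blocks.

A nondecreasing function $\omega\ge1$ is \emph{attainable} if, for some constant $C$ independent of the problem and the network, there are $(N,1/4)$-solvers with at most $CN$ blocks and width at most $C\omega(N)$ for all $N\ge1$.
\end{definition}

The messages that maintain (I3) count towards the width of the procedure that creates the instance. Instances are created as follows.

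\begin{lemma}[Recentering]\label{lem:recenter}
Consider an instance with center $c$ and radius $1$. Suppose that the nodes hold vectors $v_i$ with $\rms{v_i}\le5$, and let $\nu\ge0$, $s>0$. In $O(\log(2+\nu+1/s))$ blocks of constant width, with one oracle call per node, they can form an instance with center $c'=c+\bar v$, radius $s$ and objective $f+\frac\nu2\|\cdot-c'\|^2+\mathrm{const}$. Its local functions differ from the $f_i$ by locally known quadratics. Maintaining (I3) for it costs one extra vector per block.
\end{lemma}

Mixing controls Hessian errors in $\rms{\cdot}$, but their operator norms may remain large at every node. The following step tolerates such errors, which is why $m$ and $d$ do not enter our round bounds. For a symmetric matrix $M$, let $M^{[\nu]}$ equal $M^{-1}$ on the eigenspaces with eigenvalues at least $\nu/2$, and zero on the others.

\begin{lemma}[Truncated Newton step]\label{lem:cutoff}
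Let $H\succeq\nu I$ with $\nu>0$. Let $G_i:\R^d\to\R^d$ be affine maps with symmetric Jacobians $M_i$, and put $h_i=-M_i^{[\nu]}G_i(v_i)$ for some points $v_i$. Then for all $v,y\in\R^d$,
\[
 \rms{h_i-(y-v)}\le\rms{v_i-v}+\frac2\nu\Bigl(\rms{G_i(y)}+\rms{M_i-H}\,\|y-v\|\Bigr).
\]
\end{lemma}

\textbf{The reference scheme.}
We next describe the exact iteration that the nodes will imitate. Take an $N$-regular instance of radius $1$, and write $a=x^*-c$ and $\mu=N^{-7/2}$. For an integer $T\ge16$ and a number $\eta>0$ define
\[
 \alpha_t=\frac{16}{t+16},\qquad r_t=\alpha_t^{3/2},\qquad
 \nu_{t,q}=4^q\eta r_t,\qquad \bar q=\lceil\log_2(1/r_T)\rceil .
\]
We always choose $T$ and $\eta$ so that
\begin{equation}\label{eq:eta}
 \eta\,\alpha_T^{7/2}\le\mu/512 .
\end{equation}
A state is a pair $(x,z)$ of offsets from $c$, with norm $\|x\|+\|z\|$. The initial state is $(0,0)$. At step $t<T$, for an index $q\in\{0,\dots,\bar q\}$ and an input $u\in\R^d$, the next state is
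\begin{equation}\label{eq:update}
 \Phi_{t,q}(x,z,u)=\bigl(x+8^{-q}(v-x)+4^{-q}u,\ (1-\alpha_t)z+u/\alpha_t\bigr),
 \qquad v=(1-\alpha_t)(x+\alpha_tz).
\end{equation}
This map is linear. The \emph{exact input} is the scaled proximal step
\begin{equation}\label{eq:prox}
 u_q=2^{-q}\argmin_h\Bigl\{f(c+v+h)+\frac{\nu_{t,q}}2\|h\|^2\Bigr\}.
\end{equation}
We call $q$ \emph{tame} if $\|u_q\|\le20r_t$. We call it \emph{admissible} if it is tame and either $q=0$ or $\|u_q\|\ge\frac32r_t$. Given estimates $\tilde u_q$ of the exact inputs, the \emph{selection rule} returns the largest $q$ with $\|\tilde u_q\|\ge2r_t$, or $0$ if there is none.

\begin{lemma}[Descent]\label{lem:descent}
There are closed convex sets of states $\cC_0=\{(0,0)\},\cC_1,\dots,\cC_T$, on which $\|x\|,\|z\|\le4$, such that $\|x-a\|\le1/10$ on $\cC_T$. For $t<T$ and $(x,z)\in\cC_t$ the following hold.
\begin{enumerate}
\item[(a)] At most five indices are admissible. If $\|\tilde u_q-u_q\|\le r_t/2$ for all tame $q$, then the selection rule returns an admissible index.
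\item[(b)] For admissible $q$, the ball of radius $\alpha_T^8/48$ around $\Phi_{t,q}(x,z,u_q)$ lies in $\cC_{t+1}$.
\end{enumerate}
\end{lemma}

The next lemma quantifies how predictable the trajectory is.

\begin{lemma}[Sensitivity]\label{lem:sens}
Run \eqref{eq:update} twice from $(0,0)$ with the same indices and with arbitrary inputs $u^{(l)}$ and $\tilde u^{(l)}$, $l=0,1,\dots$ Then at step $t$,
\[
 \max\{\|\tilde x-x\|,\|\tilde v-v\|\}\le r_t\sum_{l<t}4^{t-l}\,\frac{\|\tilde u^{(l)}-u^{(l)}\|}{r_l}.
\]
\end{lemma}

\textbf{The method.}
The nodes do not know the future indices, and they have no time to agree on each index when it is needed. Algorithm~\ref{alg:lookahead} therefore works on all of them. A \emph{vertex} of depth $t<T$ is a sequence $(q_0,\dots,q_t)$ of indices. Running the reference scheme along this sequence with exact inputs defines the exact input of the vertex, namely the one used at step $t$. The vertex is \emph{tame} if all its indices are tame in this run. For each vertex, every node keeps an estimate $u_i$ of the exact input and a quadratic polynomial $\psi_i$ that tracks the average Taylor model.

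\begin{algorithm}[t]
\caption{Decentralized Lookahead Newton}\label{alg:lookahead}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance of radius $1$, a parameter $N$, and a number of sweeps $K$.
\STATE Set $\eta=\theta^{-2}$ and $T=\lceil16(512\eta)^{2/7}N\rceil$. At every vertex set $u_i=0$ and $\psi_i=\phi_i^{\rm old}=0$. Let two blocks pass.
\FOR{$k=0,\dots,K-1$, at all nodes $i$ and all vertices $(q_0,\dots,q_t)$ simultaneously}
\STATE Let $c_i$ be the center estimate at the start of the sweep, and let $\nu=\nu_{t,q_t}$.
\STATE Run \eqref{eq:update} along $q_0,\dots,q_{t-1}$, using as inputs the node's estimates at the proper prefixes of the vertex. Let $v_i$ be the resulting point $v$ of step $t$.
\STATE Call the oracle at $y_i=c_i+v_i+2^{q_t}u_i$.
\STATE $\psi_i\gets\Mix\bigl(\psi_i+\phi_i(\cdot\,;y_i)-\phi_i^{\rm old}\bigr)$, and then $\phi_i^{\rm old}\gets\phi_i(\cdot\,;y_i)$.
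\STATE $h_i\gets-(\nabla^2\psi_i+\nu I)^{[\nu]}\,\nabla\psi_i(c_i+v_i)$.
\STATE $u_i\gets\clip_{20r_t}\bigl(\Mix(2^{-q_t}h_i)\bigr)$.
\ENDFOR
\STATE Each node chooses $q_0,\dots,q_{T-1}$ in turn. It obtains $q_t$ by applying the selection rule to its estimates at the vertices $(q_0,\dots,q_{t-1},q)$, $0\le q\le\bar q$.
\STATE Each node runs \eqref{eq:update} along its path with its estimates, reaches a state $(x_i,z_i)$, and returns $p_i=\clip_1(x_i)$.
\end{algorithmic}
\end{algorithm}

\textbf{Convergence analysis.}
A sweep takes two blocks. The next lemma says that the estimates become accurate one level deeper every two sweeps.

\begin{lemma}[Lookahead]\label{lem:lookahead}
Run Algorithm~\ref{alg:lookahead} on an $N$-regular instance. Consider a tame vertex of depth $t$ with exact input $u$, and let $u_i^k$ be its estimates after $k$ sweeps. Then
\[
 \rms{u_i^k-u}\le60\,r_t\,\theta^{k-2t}.
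\]
\end{lemma}

\begin{proposition}\label{prop:base}
With a suitable $K=O(N)$, Algorithm~\ref{alg:lookahead} is an $(N,1/4)$-solver. Hence $N\mapsto\exp(C_1N^2)$ is attainable for an absolute constant $C_1$.
\end{proposition}

\section{Nested Decentralized Lookahead Newton}\label{sec:nested}

To reduce the width, we apply Algorithm~\ref{alg:lookahead} only to subproblems with a very small parameter $N$. These have to be solved accurately, which is done by restarts followed by Newton steps.

\begin{lemma}[Restarts]\label{lem:restart}
Let $\omega$ be attainable. For all $N\ge1$ and $\delta\in(0,1]$ there is an $(N,\delta)$-solver with $O(N+\log(1/\delta))$ blocks, width $O(\omega(N))$, and $O(N\omega(N)+\log\log(4/\delta))$ oracle calls per node.
\end{lemma}

Algorithm~\ref{alg:nested} runs the reference scheme for only about $N/\log^2N$ steps, so it can afford accurate consensus at each of them. Different nodes may select different indices. This is harmless because they average their states and the sets $\cC_t$ are convex.

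\begin{algorithm}[t]
\caption{Nested Decentralized Lookahead Newton (one level)}\label{alg:nested}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance of radius $1$, a large parameter $N$, and the solvers of Lemma~\ref{lem:restart}.
\STATE Set $T=\lceil N/\log^2N\rceil$, $\eta=(N\alpha_T)^{-7/2}/512$, $\delta=N^{-9}$ and $x_i=z_i=0$.
\FOR{$t=0,\dots,T-1$, at all nodes $i$}
\STATE $v_i\gets(1-\alpha_t)(x_i+\alpha_tz_i)$.
\FOR{$q=0,\dots,\bar q$, one after another}
\STATE Apply Lemma~\ref{lem:recenter} with $v_i$, $\nu=\nu_{t,q}$ and $s=20\cdot2^qr_t$.
\STATE Run the $(N_q,\delta)$-solver on the new instance, where $N_q=\max\{1,(20\cdot2^{-q}/\eta)^{2/7}\}$. Let $u_{q,i}$ be $2^{-q}$ times its output.
\ENDFOR
\STATE Obtain $q_i$ from $(u_{q,i})_q$ by the selection rule. Set $(x_i,z_i)\gets\Phi_{t,q_i}(x_i,z_i,u_{q_i,i})$.
\STATE Mix $x_i$ and $z_i$ for $\lceil10\log N\rceil$ blocks.
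\ENDFOR
\STATE Return $p_i=\clip_1(x_i)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:nested}
There is an absolute constant $C_2$ such that, if $\omega$ is attainable, then so is $N\mapsto\omega(C_2\log^2(e+N))$. Consequently, $\log^{(j)}$ is attainable for every $j\ge1$.
\end{proposition}

\textbf{Convergence guarantees.}
We return to general $L$ and $R$. In the two theorems below, $j\ge1$ is any fixed integer, $Q=LR^3/\e\ge1$, and the hidden constants depend only on $j$.

\begin{theorem}[Convex case]\label{thm:convex}
Let Assumptions~\ref{as:convex}--\ref{as:network} hold. There is a deterministic method that returns an $\e$-solution after
\[
 O\Bigl(\Gamma\log(2\kappa)\bigl(Q^{2/7}+\log\zeta\bigr)\Bigr)
\]
communication rounds. Each message contains $O(d^2\log^{(j)}Q)$ numbers, and each node makes $O(Q^{2/7}\log^{(j)}Q+\log\log\zeta)$ oracle calls.
\end{theorem}

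\begin{theorem}[Strongly convex case]\label{thm:strong}
Let Assumptions~\ref{as:convex}--\ref{as:network} hold, let $f$ be $\mu$-strongly convex, and put $N=\max\{1,(LR/\mu)^{2/7}\}$. There is a deterministic method that returns an $\e$-solution after
\[
 O\Bigl(\Gamma\log(2\kappa)\bigl(N+\log(\zeta Q)\bigr)\Bigr)
\]
communication rounds. Each message contains $O(d^2\log^{(j)}N)$ numbers, and each node makes $O(N\log^{(j)}N+\log\log(\zeta Q))$ oracle calls.
\end{theorem}

\begin{remark}
If a message may contain only one Hessian, the families of a block can be mixed one after another. The round bound of Theorem~\ref{thm:convex} then grows by the factor $O(\log^{(j)}Q)$. In either form, the dependence of the total traffic per link on $d$ and $\e$ is $d^2\e^{-2/7}\log^{(j)}(1/\e)$, compared with $d^2\e^{-1/2}\log(1/\e)$ in \cite{source}.
\end{remark}

\section{Lower Bound on Communication}\label{sec:lower}

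We allow every deterministic algorithm. The queries, messages and output of a node may be arbitrary functions of the network, the parameters, and the oracle answers and messages that the node has received. Messages may have any size. We only require some finite bound on the total number of oracle calls, and we take the dimension large compared with it. The methods of Section~\ref{sec:nested} are covered, since their numbers of calls do not depend on $d$.

\begin{lemma}[Slow networks]\label{lem:network}
Let $\kappa\ge1$, $\tau\ge1$ and $0<\lambda\le1/64$. Both in the general case and in the static case, there is a network satisfying Assumption~\ref{as:network} with the following property. There are disjoint node sets with $|S_1|=|S_2|\ge m/(60\kappa)$, and an integer $\Delta\ge\Gamma\log(2\kappa)/26$, such that, when time is divided into consecutive phases of $\Delta$ rounds, no chain of messages within one phase leads from $S_1$ to $S_2$.
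\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,Q_0>0$ with the following property. Take a network from Lemma~\ref{lem:network}, let $Q\ge Q_0$, and let $d\ge n+Q^{2/7}$. Suppose that a deterministic algorithm makes at most $n$ oracle calls in total and guarantees $f(\bar x)-f(x^*)\le\e$ on every problem that satisfies Assumptions~\ref{as:convex} and~\ref{as:smooth} with $\zeta=3$. Then it needs at least
\[
 c_0\,\Gamma\log(2\kappa)\,Q^{2/7}
\]
rounds in the worst case. This remains true if all $f_i$ are required to be convex with Lipschitz gradients. If all $f_i$ are required to be $\mu$-strongly convex and $\e\le\mu R^2/2$, the statement holds with $LR/\mu$ in place of $Q$.
\end{theorem}

Thus, for $\lambda\le1/64$ and $Q\ge\max\{Q_0,\log^{7/2}\zeta\}$, the deterministic round complexity of \eqref{eq:problem}, in the worst case over functions, networks and dimensions, is
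\[
 \Theta\Bigl(\Gamma\log(2\kappa)\,(LR^3/\e)^{2/7}\Bigr).
\]

\section{Conclusion and Discussion}

For convex problems with Lipschitz Hessians, the optimal number of rounds is the optimal non-distributed iteration count multiplied by $\Gamma\log(2\kappa)$. Approximate consensus costs no factor that grows with the accuracy.

This is a result about complexity: the constants are very large, and we make no claim of practical efficiency. Three questions remain open. We do not know whether the factor $\log^{(j)}Q$ in message size and oracle calls can be removed while keeping the optimal number of rounds. The additive term in Theorem~\ref{thm:strong} is not matched by our lower bound. Finally, the lower bound does not cover randomized algorithms.

\begin{thebibliography}{99}\small
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
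\bibitem{ksr} D.~Kovalev, A.~Salim, P.~Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. NeurIPS, 2020.
\bibitem{adom} D.~Kovalev, E.~Gasanov, A.~Gasnikov, P.~Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
\bibitem{mudag} H.~Ye, L.~Luo, Z.~Zhou, T.~Zhang. Multi-consensus decentralized accelerated gradient descent. arXiv:2005.00797, 2020.
\bibitem{kkry} D.~Kovalev, A.~Kupavskii, A.~Rogozin, D.~Yarmoshik. On the complexity of decentralized optimization via global function parameters. \emph{Uspekhi Mat. Nauk} 81(3):163--164, 2026.
\bibitem{yk} D.~Yarmoshik, M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\bibitem{np} Yu.~Nesterov, B.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
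\bibitem{nesterov} Yu.~Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. \emph{Math. Program.} 112, 2008.
\bibitem{ms} R.~Monteiro, B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23(2), 2013.
\bibitem{carmon22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{kg} D.~Kovalev, A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{ass} Y.~Arjevani, O.~Shamir, R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
\bibitem{uribe} C.~Uribe, A.~Jadbabaie. A distributed cubic-regularized Newton method for smooth convex optimization over networks. arXiv:2007.03562, 2020.
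\bibitem{daneshmand} A.~Daneshmand, G.~Scutari, P.~Dvurechensky, A.~Gasnikov. Newton method over networks is fast up to the statistical precision. ICML, 2021.
\bibitem{hu} W.~Hu, P.~Xie, Y.-X.~Yuan, L.~Zhang. Distributed gradient-regularized Newton method: scheduled consensus and $O(\e^{-1})$ global iteration complexity. arXiv:2605.19396, 2026.
\bibitem{source} A.~Agafonov, A.~Novitskii, A.~Rogozin, Y.~Sokolov, D.~Kamzolov, A.~Dyakonov, M.~Tak\'a\v{c}, A.~Gasnikov. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{nrc} D.~Varagnolo, F.~Zanella, A.~Cenedese, G.~Pillonetto, L.~Schenato. Newton--Raphson consensus for distributed convex optimization. \emph{IEEE Trans. Automat. Control} 61(4), 2016.
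\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.} 27(4), 2017.
\bibitem{parareal} J.-L.~Lions, Y.~Maday, G.~Turinici. R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''. \emph{C. R. Acad. Sci. Paris S\'er. I} 332, 2001.
\bibitem{mgrit} G.~Ara\'ujo, O.~Krzysik, H.~De~Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
\bibitem{catalyst} H.~Lin, J.~Mairal, Z.~Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
\bibitem{lazy} X.~Zhang, L.~Chen, C.~Liu, J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{as15} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
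\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We often use that $\clip_r$ does not increase the distance to any point of norm at most $r$. We also use $r_0=1$ and $r_t\le2r_{t+1}$, which give $1/r_t\le2^t$.

\subsection{Proofs for Decentralized Lookahead Newton}

\begin{proof}[Proof of Lemma~\ref{lem:recenter}]
The family $b_i+v_i$ has average $c'$ and disagreement at most $6$. Mixing it for $O(\log(2+1/s))$ blocks gives points $b_i'$ that satisfy (I2).

For (I3), mix a copy of $(v_i)$ in every block until the new instance is discarded. Let $v_i^n$ be its value after $n$ blocks. Since $\|\bar v\|\le5$, the vectors $\xi_i=\clip_5(v_i^n)-\bar v$ satisfy $\|\xi_i\|\le10$ and $\rms{\xi_i}\le5\rho^{2n}$. Hence
\[
 \four{\xi_i}\le(10\rms{\xi_i})^{1/2}\le8\rho^n,\qquad
 \four{c_i+\clip_5(v_i^n)-c'}\le9\rho^n .
\]
After $O(\log(2+1/s))$ blocks the last bound is at most $s_0/(2\kappa)$, where $s_0=\min\{s,1\}$. From then on (I3) holds. Let $c_i'$ denote the estimates at that moment.

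Put $g_i=f_i+\frac\nu2\|\cdot-b_i'\|^2$, and let $\pi_i$ be the second-order Taylor polynomial of $g_i$ at $c_i'$. By \eqref{eq:taylor},
\begin{equation}\label{eq:remainder}
 \rms{\nabla(g_i-\pi_i)(c')}\le\tfrac\kappa2\four{c_i'-c'}^2\le s_0^2/2,\qquad
 \rms{\nabla^2(g_i-\pi_i)(c')}\le s_0/2 .
\end{equation}
Expand $f_i$ at $c$ and use (I1) together with $\|c'-c\|\le5$. The disagreement of $\nabla g_i(c')$ is then at most $6+\frac{25}2\kappa+6\nu$, and that of $\nabla^2g_i(c')$ is at most $1+5\kappa$. By \eqref{eq:remainder}, the disagreements of $\nabla\pi_i(c')$ and $\nabla^2\pi_i$ are $O(\kappa+\nu)$. Since $\rho\le1/(2\kappa)$, another $O(\log(2+\nu+1/s))$ blocks turn the $\pi_i$ into polynomials $\hat\pi_i$ for which these disagreements are at most $s^2/2$ and $s/2$.

The functions $g_i-\pi_i+\hat\pi_i$ satisfy (I1) by \eqref{eq:remainder}. Their average equals that of the $g_i$, which is $f+\frac\nu2\|\cdot-c'\|^2+\mathrm{const}$ because the $b_i'$ have average $c'$.
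\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
Let $P_i$ be the spectral projector of $M_i$ for the eigenvalues below $\nu/2$, and put $h=y-v$. Since $G_i(v_i)=G_i(y)+M_i(v_i-v)-M_ih$ and $M_i^{[\nu]}M_i=I-P_i$,
\[
 h_i-h=-P_ih-(I-P_i)(v_i-v)-M_i^{[\nu]}G_i(y).
\]
As $\|M_i^{[\nu]}\|\le2/\nu$, it remains to bound $P_ih$. For $t\ge0$ we have $\|P_ie^{tM_i}\|\le e^{t\nu/2}$ and $\|e^{-tH}\|\le e^{-t\nu}$. Integrating the derivative of $P_ie^{tM_i}e^{-tH}h$ gives
\[
 P_ih=-\int_0^\infty P_ie^{tM_i}(M_i-H)e^{-tH}h\,dt .
\]
The vector $e^{-tH}h$ does not depend on $i$. Minkowski's inequality therefore yields
\[
 \rms{P_ih}\le\int_0^\infty e^{t\nu/2}\,\rms{M_i-H}\,e^{-t\nu}\|h\|\,dt
 =\frac2\nu\rms{M_i-H}\,\|h\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $\Lambda=3\cdot4^{\bar q}\eta$ and $B_t=1/(\eta\alpha_t^{7/2})$, and define
\[
 F(x)=\min_{x'}\bigl\{f(c+x')-f(x^*)+\Lambda\|x-x'\|\bigr\},\qquad
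 \Psi_t(x,z)=B_tF(x)+\tfrac12\|z-a\|^2 .
\]
The function $F$ is convex, nonnegative and $\Lambda$-Lipschitz, and $F(a)=0$. Suppose that $g=\nabla f(c+y)$ has norm at most $\Lambda$. Then
\[
 f(c+x')+\Lambda\|x-x'\|\ge f(c+y)+\ip g{x-y}\qquad\text{for all }x,x',
\]
so $F(y)=f(c+y)-f(x^*)$ and $g\in\partial F(y)$. For $t\ge1$ let
\[
 \cC_t=\{(x,z):\ \Psi_t(x,z)\le1,\ \|x-a\|\le2+t/T\}.
\]
On every $\cC_t$, including $\cC_0$, we have $\|x-a\|\le2+t/T$ and $\|z-a\|\le\sqrt2$. Thus $\|x\|,\|z\|\le4$.

On $\cC_T$ we have $F(x)\le\eta\alpha_T^{7/2}$. Let $x'$ attain the minimum in $F(x)$. Strong convexity and \eqref{eq:eta} give $\|x'-a\|\le1/16$. Also $\|x-x'\|\le\alpha_T^{7/2}/3<0.03$, because $\alpha_T\le1/2$. Hence $\|x-a\|\le1/10$.

Now fix $t<T$ and $(x,z)\in\cC_t$. Write $\alpha=\alpha_t$ and $z'=(1-\alpha)z$. Then $v=(1-\alpha)x+\alpha z'$ is a convex combination of $x$, $z$ and $0$, so $\|v-a\|\le2+t/T$. For an index $q$ let $h=2^qu_q$, $y=v+h$ and $g=\nabla f(c+y)=-\nu_{t,q}h$. Monotonicity of $\nabla f$ gives $\ip h{y-a}\le0$. Therefore
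\begin{equation}\label{eq:firm}
 \|y-a\|^2+\|h\|^2\le\|v-a\|^2 .
\end{equation}
In particular, $\|h\|\le3$ and $\|g\|\le\Lambda$.

\emph{Part (a).} Let $h$ and $h'$ correspond to $q$ and $q+1$. Monotonicity gives $\ip{4h'-h}{h-h'}\ge0$, and hence $\|h\|^2+4\|h'\|^2\le5\|h\|\|h'\|$. This means $\|h'\|\le\|h\|\le4\|h'\|$, that is,
\begin{equation}\label{eq:ratio}
 2\|u_{q+1}\|\le\|u_q\|\le8\|u_{q+1}\|.
\end{equation}
So at most four of the numbers $\|u_q\|$ lie in $[\frac32r_t,20r_t]$, and at most five indices are admissible.

Apply the selection rule by scanning downwards from $\bar q$. This index is tame, since $\|u_{\bar q}\|\le3r_T$. If a tame index $q\ge1$ is rejected, then $\|u_q\|\le\frac52r_t$, and $q-1$ is tame by \eqref{eq:ratio}. The selected index $q$ is therefore tame. If $q\ge1$, it also satisfies $\|u_q\|\ge2r_t-r_t/2$.

\emph{Part (b).} Let $q$ be admissible, $u=u_q$ and $\gamma=8^{-q}$. The new state is $x^+=(1-\gamma)x+\gamma y$, $z^+=z'+u/\alpha$. By \eqref{eq:firm}, $\|x^+-a\|\le2+t/T$. The subgradient inequalities at $y$, for the points $x$ and $a$, give
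\[
 F(y)\le(1-\alpha)F(x)+\ip gh+\alpha\ip g{z'-a}.
\]
The parameters are chosen so that $\gamma B_tg=-u/\alpha^2$. Convexity of $F$ now yields
\[
 B_tF(x^+)\le(1-\gamma\alpha)B_tF(x)-\frac{2^q\|u\|^2}{\alpha^2}-\frac{\ip u{z'-a}}\alpha .
\]
Add $\frac12\|z^+-a\|^2$ and use $\|z'-a\|^2\le(1-\alpha)\|z-a\|^2+\alpha$. This gives
\begin{equation}\label{eq:potential}
 \Psi_t(x^+,z^+)\le(1-\gamma\alpha)B_tF(x)+\frac{1-\alpha}2\|z-a\|^2+\frac\alpha2-\frac{\|u\|^2}{2\alpha^2}.
\end{equation}
The right-hand side is at most $1-\alpha/2$ in each of the following cases.
\begin{itemize}
\item If $t=0$, then $\alpha=1$, $v=0$, and $\|u\|\le1$ by \eqref{eq:firm}. Admissibility forces $q=0$, and the bound is at most $1/2$.
\item If $t\ge1$ and $q=0$, it is at most $(1-\alpha)\Psi_t(x,z)+\alpha/2$.
\item If $t\ge1$ and $q\ge1$, then $\|u\|^2\ge\frac94\alpha^3$, and it is at most $\Psi_t(x,z)-\alpha/2$.
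\end{itemize}
Since $B_{t+1}/B_t=(1+\alpha/16)^{7/2}\le1+\alpha/4$, we get $\Psi_{t+1}(x^+,z^+)\le1-\alpha/4$.

Finally, $4^{\bar q}\le4\alpha_T^{-3}$ implies $B_{t+1}\Lambda\le12\alpha_T^{-13/2}$. Thus $\Psi_{t+1}$ is $12\alpha_T^{-13/2}$-Lipschitz within distance $1$ of $(x^+,z^+)$. A perturbation of size $\alpha_T^8/48$ increases $\Psi_{t+1}$ by at most $\alpha/4$ and $\|x-a\|$ by at most $1/T$. The perturbed state lies in $\cC_{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $n_t=\|\tilde x-x\|+\alpha_t\|\tilde z-z\|$ at step $t$. Then $n_0=0$ and $\|\tilde v-v\|\le n_t$. By \eqref{eq:update} and $\alpha_{t+1}\le\alpha_t$, each of the two terms of $n_{t+1}$ is at most $n_t+\|\tilde u^{(t)}-u^{(t)}\|$. Hence
\[
 \frac{n_{t+1}}{r_{t+1}}\le4\,\frac{n_t+\|\tilde u^{(t)}-u^{(t)}\|}{r_t},
\]
and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lookahead}]
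In this proof, $C$ denotes absolute constants that do not depend on $\theta\le1/8$. Let $w_i=\max\{L_i,1\}$ and $\|\xi_i\|_w=(\avg w_i\|\xi_i\|^2)^{1/2}$. Since $1\le w_i\le\kappa$, $\avg L_i\le1$ and $\bar w\le2$,
\begin{equation}\label{eq:weights}
 \rms{\xi_i}\le\|\xi_i\|_w\le\sqrt\kappa\,\rms{\xi_i},\qquad
 \avg L_i\|\xi_i\|\le\|\xi_i\|_w,\qquad
 \|\Mix(\xi)_i\|_w\le2\rms{\xi_i}.
\end{equation}
The last bound follows from $\|\Mix(\xi)_i\|_w\le\sqrt2\|\bar\xi\|+\sqrt\kappa\rho^2\rms{\xi_i}$.

We prove, by induction on $k$ and for all tame vertices at once, that
\begin{equation}\label{eq:induction}
 \|u_i^k-u\|_w\le60\,r_t\,\theta^{k-2t}.
\end{equation}
Tameness and clipping give $\|u_i^k-u\|\le40r_t$ for all $i$ and $k$. This settles $k=0$.

Assume \eqref{eq:induction} up to $k$, and fix a tame vertex $(q_0,\dots,q_t)$. All its prefixes are tame. Let $v$ and $u$ be its exact values at step $t$, and put
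\[
 y=c+v+2^{q_t}u,\qquad \sigma=2^{q_t}r_t,\qquad \nu=\nu_{t,q_t},\qquad \beta_n=\theta^{n-2t}.
\]
A superscript $n\le k$ refers to sweep $n$. Let $E_{l,i}^n$ be the error of node $i$ at the prefix of depth $l$ at the start of that sweep, divided by $r_l$. Then
\begin{equation}\label{eq:E}
 E_{l,i}^n\le40,\qquad \|E_{l,i}^n\|_w\le60\,\beta_n\,\theta^{2(t-l)} .
\end{equation}

\emph{Step 1: the query points.} Define
\[
 A_i^n=\frac{\|c_i^n-c\|}{r_t},\qquad
 V_i^n=\frac{\|c_i^n+v_i^n-c-v\|}{r_t},\qquad
 Y_i^n=\frac{\|y_i^n-y\|}\sigma .
\]
By (I3), $\four{A_i^n}\le2^t\rho^{n+2}$. Hence $\|A_i^n\|_w\le\theta^2\beta_n$ and $\|(A_i^n)^2\|_w\le\beta_n$. Lemma~\ref{lem:sens} gives
\[
 V_i^n\le A_i^n+\sum_{l<t}4^{t-l}E_{l,i}^n,\qquad
 Y_i^n\le A_i^n+\sum_{l\le t}4^{t-l}E_{l,i}^n .
\]
By the Cauchy--Schwarz inequality and the first bound in \eqref{eq:E},
\[
 (Y_i^n)^2\le2(A_i^n)^2+4\sum_{l\le t}32^{t-l}(E_{l,i}^n)^2
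 \le2(A_i^n)^2+160\sum_{l\le t}32^{t-l}E_{l,i}^n .
\]
We insert the second bound in \eqref{eq:E} and sum the geometric series, using $32\theta^2\le1/2$:
\begin{equation}\label{eq:VY}
 \|V_i^n\|_w\le C\theta^2\beta_n,\qquad
 \|Y_i^n\|_w+\|(Y_i^n)^2\|_w\le C\beta_n .
\end{equation}

\emph{Step 2: the Taylor models.} For a family of quadratic polynomials define the seminorm
\[
 [\pi]=\sigma^{-2}\rms{\nabla\pi_i(y)}+\sigma^{-1}\rms{\nabla^2\pi_i}.
\]
Let $\phi_i^n=\phi_i(\cdot\,;y_i^n)$ and $\phi_i^*=\phi_i(\cdot\,;y)$. By \eqref{eq:taylor}, the gradient of $\phi_i^n-\phi_i^*$ at $y$ has norm at most $L_i\sigma^2(Y_i^n)^2/2$, and its Hessian has norm at most $L_i\sigma Y_i^n$. So \eqref{eq:weights} and \eqref{eq:VY} imply
\begin{equation}\label{eq:models}
 [\phi^n-\phi^*]\le C\kappa\beta_n,\qquad [\bar\phi^n-\bar\phi^*]\le C\beta_n .
\end{equation}
Comparing with the run whose inputs are all zero, Lemma~\ref{lem:sens} gives $\|y-c\|\le C4^t\sigma$. By (I1), \eqref{eq:taylor} and $1/\sigma\le2^t$,
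\begin{equation}\label{eq:initial}
 [\phi^*-\bar\phi^*]\le\frac{1+\|y-c\|+\kappa\|y-c\|^2}{\sigma^2}+\frac{1+\kappa\|y-c\|}\sigma
 \le C\kappa16^t\le C\kappa\beta_0 .
\end{equation}

\emph{Step 3: the trackers.} Let $\psi^n$ be the trackers computed in sweep $n$. Mixing preserves averages, so $\bar\psi^k=\bar\phi^k$. By \eqref{eq:models} and \eqref{eq:initial}, we have $[\phi^0-\bar\phi^0]\le C\kappa\beta_{-1}$, and $[\phi^n-\phi^{n-1}]\le C\kappa\beta_{n-1}$ for $1\le n\le k$. The increment of sweep $n$ has been mixed $k+1-n$ times. Therefore
\[
 [\psi^k-\bar\psi^k]\le C\kappa\sum_{n=0}^k\rho^{k+1-n}\beta_{n-1}
 =C\kappa\beta_k\sum_{n=0}^k(2\kappa)^{-(k+1-n)}\le C\beta_k .
\]
Together with \eqref{eq:models} this gives $[\psi^k-\bar\phi^*]\le C\beta_k$, that is,
\begin{equation}\label{eq:tracker}
 \rms{\nabla\psi_i^k(y)-\nabla f(y)}\le C\sigma^2\beta_k,\qquad
 \rms{\nabla^2\psi_i^k-\nabla^2f(y)}\le C\sigma\beta_k .
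\end{equation}

\emph{Step 4: the new estimates.} Apply Lemma~\ref{lem:cutoff} with
\[
 G_i(x)=\nabla\psi_i^k(x)+\nu(x-c_i^k-v_i^k),\qquad H=\nabla^2f(y)+\nu I,
\]
and with $c_i^k+v_i^k$ and $c+v$ in place of $v_i$ and $v$. The optimality condition for \eqref{eq:prox} is $\nabla f(y)+\nu(y-c-v)=0$. Hence
\[
 G_i(y)=\nabla\psi_i^k(y)-\nabla f(y)+\nu(c+v-c_i^k-v_i^k).
\]
We have $\|y-c-v\|\le20\sigma$ and $\nu\ge\eta\sigma=\sigma/\theta^2$. So \eqref{eq:VY} and \eqref{eq:tracker} give
\[
 \rms{h_i-2^{q_t}u}\le3r_t\rms{V_i^k}+C\sigma^2\beta_k/\nu\le C\theta^2\beta_k\,\sigma .
\]
After scaling by $2^{-q_t}$, mixing and clipping, \eqref{eq:weights} yields
\[
 \|u_i^{k+1}-u\|_w\le C_*\,r_t\,\theta^2\beta_k=C_*\theta\cdot r_t\,\theta^{k+1-2t},
\]
with an absolute constant $C_*$. We fix $\theta=\min\{1/8,60/C_*\}$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
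The choice of $T$ ensures \eqref{eq:eta} and $T=O(N)$. Let the instance be $N$-regular. Let $\mathcal T$ be the set of vertices $(q_0,\dots,q_t)$ for which $q_0,\dots,q_{t-1}$ are admissible and $q_t$ is tame. By Lemma~\ref{lem:descent}, exact runs with admissible indices stay in the sets $\cC_t$, and $|\mathcal T|\le5^T(\bar q+1)$.

Call a node \emph{good} if, at every vertex of $\mathcal T$, its final error is at most $4^{-T-2}r_t$, where $t$ is the depth of the vertex. By Lemma~\ref{lem:lookahead} and Markov's inequality, the fraction of nodes that are not good is at most
\[
 5^T(\bar q+1)\cdot16^{T+2}\cdot3600\,\theta^{2(K-2T)} .
\]
Choose $K=O(T)$ so that this is at most $1/256$.

By Lemma~\ref{lem:descent}(a) and induction on $t$, a good node chooses only admissible indices. The exact run along its path ends in $\cC_T$. By Lemma~\ref{lem:sens}, the node's $x_i$ differs from the exact one by at most $\sum_{l<T}4^{T-l}4^{-T-2}\le1/12$. Thus $\|p_i-a\|\le1/10+1/12<1/5$ at good nodes, and $\|p_i-a\|\le2$ at all nodes. It follows that
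\[
 \rms{p_i-a}^2\le\frac1{25}+\frac4{256}<\frac1{16}.
\]
The algorithm uses $2K+2=O(N)$ blocks. Its width is the number of vertices, which is at most $2(\bar q+1)^T\le\exp(O(N^2))$.
\end{proof}

\subsection{Proofs for Nested Decentralized Lookahead Newton}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Normalize the radius to $1$, and put $\mu=N^{-7/2}\le1$ and $a=x^*-c$. All operations below are defined on every input and follow a fixed schedule. For the analysis we assume that the instance is $N$-regular.

\emph{A Newton step.} Consider an instance with objective $f$, center $c'$ and radius $s\le1$, such that $\|x^*-c'\|\le s$. In this paragraph $f_i$ denotes its local functions. After $O(\log(2/s))$ blocks the center estimates satisfy $\four{c_i'-c'}\le s^2/\kappa$. Let $G_i=\nabla\phi_i(\cdot\,;c_i')$, $M_i=\nabla^2f_i(c_i')$ and $H=\nabla^2f(c')$. Then $\rms{M_i-H}\le2s$. In the decomposition
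\[
 G_i(x^*)=\bigl(G_i(c')-\nabla f(c')\bigr)+(M_i-H)(x^*-c')+\bigl(\nabla f(c')+H(x^*-c')\bigr),
\]
the three terms are at most $\frac32s^2$, $2s^2$ and $\frac12s^2$ in $\rms\cdot$, by (I1) and \eqref{eq:taylor}. Lemma~\ref{lem:cutoff} shows that $p_i'=-M_i^{[\mu]}G_i(c_i')$ satisfies
\begin{equation}\label{eq:newton}
 \rms{p_i'-(x^*-c')}\le s^2+\frac2\mu(4s^2+2s^2)\le\frac{13s^2}\mu .
\end{equation}

\emph{A stage.} We maintain vectors with $\|p_i\|\le1$ and $\rms{p_i-a}\le s$, starting from $p_i=0$ and $s=1$. Apply Lemma~\ref{lem:recenter} to the original instance with $v_i=p_i$, $\nu=0$ and radius $s$. The new center $c+\bar p$ is within $s$ of $x^*$. On this instance we compute vectors $p_i'$ with $\rms{p_i'-(a-\bar p)}\le s'/2$, for a target $s'\le s$ specified below. We also mix the $p_i$ into vectors $\hat p_i$ with disagreement at most $s'/2$. Replacing $p_i$ by $\clip_1(\hat p_i+p_i')$ restores the invariant with $s'$ in place of $s$. Apart from the computation of $p_i'$, a stage takes $O(\log(2/s'))$ blocks and one oracle call.

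\emph{First phase.} While $s>\mu/52$, take $s'=s/2$. The recentered instance is $N'$-regular for $N'=\max\{1,Ns^{2/7}\}$, so an $(N',1/4)$-solver provides $p_i'$. There are $O(\log(2N))$ such stages. Summing over $s=1,\frac12,\frac14,\dots$ gives $O(N+\log^2(2N))=O(N)$ blocks and $O(N\omega(N))$ oracle calls.

\emph{Second phase.} Put $s_n=(\mu/26)\,2^{-2^n}$. The invariant now holds with $s_0=\mu/52$. Since $13s_n^2/\mu=s_{n+1}/2$, the step \eqref{eq:newton} allows a stage from $s_n$ to $s_{n+1}$. This stage takes $O(\log(2N)+2^n)$ blocks and two oracle calls. After $n_*=\lceil\log_2\log_2(2/\delta)\rceil$ stages the error is at most $\delta$. The number of blocks in this phase is
\[
 O\bigl(n_*\log(2N)+2^{n_*}\bigr)\le O\bigl(\log^2(2N)+n_*^2+2^{n_*}\bigr)=O\bigl(N+\log(1/\delta)\bigr).
\]
The width is $O(\omega(N))$ throughout.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
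If $N$ is below an absolute constant, the given solvers already have constant width. Assume therefore that $N$ is large, and run Algorithm~\ref{alg:nested}. Then $T\ge16$, condition \eqref{eq:eta} holds, $N\alpha_T=\Theta(\log^2N)$ and $\bar q=O(\log N)$.

\emph{Cost.} We have $N_q=O(1+2^{-2q/7}\log^2N)$. The numbers $\nu_{t,q}$ and $1/r_t$ are at most polynomial in $N$. By Lemmas~\ref{lem:recenter} and~\ref{lem:restart}, one step takes
\[
 \sum_{q=0}^{\bar q}O\bigl(2^{-2q/7}\log^2N+\log N\bigr)=O(\log^2N)
\]
blocks. The $T$ steps take $O(N)$ blocks, and the width is $O(\omega(C_2\log^2N))$.

\emph{Accuracy.} Let the instance be $N$-regular. We show by induction that, before step $t$,
\begin{equation}\label{eq:invariant}
 (\bar x,\bar z)\in\cC_t,\qquad \rms{x_i-\bar x}+\rms{z_i-\bar z}\le\delta .
\end{equation}
This is clear for $t=0$. Assume it for some $t<T$. Then $\rms{v_i}\le4+\delta\le5$, so Lemma~\ref{lem:recenter} applies. By linearity, $\bar v$ is the point $v$ of the state $(\bar x,\bar z)$. Let $u_q$ be the exact inputs of this state.

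The instance formed for the index $q$ has center $c+\bar v$, minimizer $c+\bar v+2^qu_q$ and a $\nu_{t,q}$-strongly convex objective. It is $N_q$-regular whenever $q$ is tame. Hence the numbers
\[
 E_i=\max_{q\ \mathrm{tame}}\|u_{q,i}-u_q\|/r_t
\]
satisfy $\rms{E_i}\le20(\bar q+1)\delta$. For every $q$, tame or not, $\|u_{q,i}\|\le20r_t$.

Let $\cC^\circ$ be the set of states whose closed ball of radius $\alpha_T^8/48$ lies in $\cC_{t+1}$. It is closed and convex, and by Lemma~\ref{lem:descent} it is nonempty and bounded by an absolute constant. From \eqref{eq:update},
\begin{equation}\label{eq:Phi}
 \|\Phi_{t,q}(x,z,u)\|\le2(\|x\|+\|z\|)+2\|u\|/r_t .
\end{equation}
If $E_i\le1/2$, then $q_i$ is admissible, so $\Phi_{t,q_i}(\bar x,\bar z,u_{q_i,i})$ is within $2E_i$ of $\cC^\circ$. If $E_i>1/2$, this state has bounded norm by \eqref{eq:Phi}, so it is within $O(1)=O(E_i)$ of $\cC^\circ$. In both cases, \eqref{eq:Phi} shows that the new state of node $i$ is within
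\[
 O\bigl(E_i+\|x_i-\bar x\|+\|z_i-\bar z\|\bigr)
\]
of $\cC^\circ$. The distance to a convex set is a convex function. The average of the new states is therefore within $O(N^{-9}\log N)$ of $\cC^\circ$. For large $N$ this is less than $\alpha_T^8/48$, so the average lies in $\cC_{t+1}$.

By \eqref{eq:Phi}, the new states have disagreement $O(1)$. The final mixing of the step reduces it below $\delta$ and keeps the average. This proves \eqref{eq:invariant} for $t+1$. At the end, $\rms{p_i-a}\le1/10+\delta\le1/4$.

\emph{Iteration.} Start from Proposition~\ref{prop:base} and apply the first claim $k\ge1$ times. Since $\log^{(1)}(Cx^2)=O(\log^{(1)}x)$ for fixed $C$, induction shows that $\exp(C_k'(\log^{(k)}N)^4)$ is attainable for some constant $C_k'$. Take $k=j+2$ and $x=\log^{(j)}N\ge1$. This function then equals $\exp(C_k'(\log^{(2)}x)^4)=O(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
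Rescale so that $L=R=1$; then $\e=1/Q$. Mix the polynomials $\phi_i(\cdot\,;x^0)$ for $O(\log\zeta)$ blocks, obtaining $\hat\phi_i$. The functions $f_i-\phi_i(\cdot\,;x^0)+\hat\phi_i$ have average $f$ and satisfy (I1) with $c=x^0$ and $s=1$. Conditions (I2) and (I3) hold with $b_i=c_i=x^0$. This instance is $N$-regular.

Apply Lemma~\ref{lem:restart} with $\omega=\log^{(j)}$ and $\delta=(\zeta Q)^{-1/2}$, and output $x_i=x^0+p_i$. Both $x_i$ and $x^*$ lie in the unit ball around $x^0$, where $\|\nabla^2f\|\le\zeta+1\le2\zeta$. Hence
\[
 \avg f(x_i)-f(x^*)\le\zeta\,\rms{x_i-x^*}^2\le\zeta\delta^2=\e .
\]
A block has $O(\Gamma\log(2\kappa))$ rounds and a quadratic polynomial has $O(d^2)$ coefficients. The three cost bounds follow from Lemma~\ref{lem:restart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Add $\frac\mu2\|x-x^0\|^2$ with $\mu=\e/R^2$ to every $f_i$. The new objective is $\mu$-strongly convex, and its minimizer is within $R$ of $x^0$. The constants $L_i$ are unchanged, $\zeta$ grows by at most $1$, and $LR/\mu=Q$. The new objective is at least $f$, and its minimum is at most $f(x^*)+\e/2$. An $\e/2$-solution of the new problem is therefore an $\e$-solution of \eqref{eq:problem}. Apply Theorem~\ref{thm:strong} and use $\log(2Q)=O(Q^{2/7})$.
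\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
In both constructions the matrices are symmetric, doubly stochastic and positive semidefinite. Such a matrix $W$ contracts by the factor $1-\lambda$ if
\begin{equation}\label{eq:gap}
 \lambda\|\xi\|^2\le\xi^\top(I-W)\xi\qquad\text{for all }\xi\perp\mathbf 1 .
\end{equation}

\emph{General case.} Put $n_0=\lceil1/\lambda\rceil$, $m=8\lceil\kappa\rceil n_0$ and $\ell=\lfloor\log(7\kappa)/(13\lambda)\rfloor$. Choose nested node sets $S_1=I_0\subset\dots\subset I_\ell$ with $|I_0|=n_0$, such that $J_k=I_{k+1}\setminus I_k$ has $\lceil12\lambda|I_k|\rceil\le13\lambda|I_k|$ elements. This is possible because $|I_\ell|\le n_0e^{13\lambda\ell}\le7\kappa n_0\le m-n_0$. Let $S_2$ consist of $n_0$ nodes outside $I_\ell$.

For a node set $S$, let $P_S$ be the matrix that averages the coordinates in $S$ and fixes the others. Put $W_k=\frac12(P_{I_{k+1}}+P_{I_k^c})$, and use the graph of its nonzero entries. For $\xi\perp\mathbf 1$, let $a_1,a_2$ be the means of $\xi$ on $I_{k+1}$ and on $I_k^c$. Let $U_1,U_2$ be the sums of squared deviations from these means on the same sets. Then $\xi^\top(I-W_k)\xi=(U_1+U_2)/2$. Both sets contain $J_k$, so $|J_k|(a_1-a_2)^2\le2(U_1+U_2)$. Therefore
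\[
 \|\xi\|^2\le\sum_i(\xi_i-a_2)^2\le U_2+2U_1+2|I_k|(a_1-a_2)^2
 \le\Bigl(2+\frac1{3\lambda}\Bigr)(U_1+U_2)\le\frac{U_1+U_2}{2\lambda},
\]
which is \eqref{eq:gap}.

Use $W_0,\dots,W_{\ell-1}$ cyclically in every $\tau$-th round. In the other rounds use the empty graph and the identity matrix. Then Assumption~\ref{as:network} holds. Under $W_k$, messages from $I_k$ stay in $I_{k+1}$. So $\Delta=\tau\ell\ge\tau\log(2\kappa)/(26\lambda)$ has the required property.

\emph{Static case.} Put $p=\lfloor1/(8\sqrt\lambda)\rfloor\ge1$, $\ell=\lceil p\log(2\kappa)\rceil$ and $n=\ell+p$. Take layers $V_k$, $-n\le k\le n$, of sizes $|V_k|=(p+1)^{n-|k|}p^{|k|}$. For $i\in V_k$ and $i'\in V_{k+1}$ set
\[
 W_{ii'}=W_{i'i}=\frac1{4\max\{|V_k|,|V_{k+1}|\}} .
\]
Spread the remaining mass of each row, which is at least $1/2$, uniformly over the node's own layer. Then $W$ annihilates the vectors that have zero sum on every layer. On vectors that are constant on layers it acts as a stochastic matrix with diagonal at least $1/2$. Hence $W\succeq0$, and it suffices to verify \eqref{eq:gap} for $\xi$ equal to $\xi_k$ on $V_k$. For such $\xi$,
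\[
 \xi^\top(I-W)\xi=\frac14\sum_k\min\{|V_k|,|V_{k+1}|\}(\xi_{k+1}-\xi_k)^2 .
\]
Let $b=\sqrt{p/(p+1)}$. For $k\ge1$,
\[
 |V_k|^{1/2}\,|\xi_k-\xi_0|\le\sum_{l=1}^kb^{k-l}\,|V_l|^{1/2}\,|\xi_l-\xi_{l-1}|,
\]
and symmetrically for $k\le-1$. Since $1/(1-b)\le2(p+1)\le4p$, Young's convolution inequality gives
\[
 \|\xi\|^2\le\sum_k|V_k|(\xi_k-\xi_0)^2\le64p^2\,\xi^\top(I-W)\xi .
\]
This implies \eqref{eq:gap}.

Let $S_1$ and $S_2$ be the unions of the layers with $k>\ell$ and with $k<-\ell$. We have $m\le4p|V_0|$ and $|S_1|\ge p|V_n|$, so $m/|S_1|\le4e^{n/p}\le8e^2\kappa<60\kappa$. The two sets are at distance $2\ell+2$. We may take $\Delta=2\ell\ge\log(2\kappa)/(8\sqrt\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x^0=0$. Let $P$ be the largest integer for which $K=4P+2$ is less than $(Q/1080)^{2/7}$. For large $Q_0$ we have $P-1=\Omega(Q^{2/7})$ and $d\ge n+K+1$. We show that $(P-1)\Delta$ rounds do not suffice. An algorithm with that many rounds completes all its computations within $P$ phases.

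\emph{The functions.} Let $\varphi$ be the even convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=2\min\{|t|,1\}$. The function $\varphi(t)-t$ has its minimum $-2/3$ at $t=1$. For orthonormal vectors $e_1,\dots,e_K$, chosen below, and $e_{K+1}=0$, put
\[
 s=RK^{-3/2},\qquad A=Ls^3/360,\qquad \xi_k(x)=\ip{e_k-e_{k+1}}x/s .
\]
Let $\mathcal K_i\subset\{1,\dots,K\}$ consist of the even numbers if $i\in S_1$, of the odd numbers if $i\in S_2$, and be empty otherwise. Define
\[
 f_i(x)=-\frac As\ip{e_1}x+\frac{Am}{|S_1|}\sum_{k\in\mathcal K_i}\varphi(\xi_k(x)),
 \qquad\text{so that}\qquad
 f(x)=A\sum_{k=1}^K\bigl(\varphi(\xi_k(x))-\xi_k(x)\bigr).
\]
Each $f_i$ is convex and has a Lipschitz gradient. The vectors $e_k-e_{k+1}$, $k\in\mathcal K_i$, are orthogonal and have norm at most $\sqrt2$. So we may take $L_i=6Am/(s^3|S_1|)\le\kappa L$ on $S_1\cup S_2$ and $L_i=0$ elsewhere, which gives $\avg L_i\le L$. The point $x^*=s\sum_k(K+1-k)e_k$ has all $\xi_k=1$. It minimizes $f$ and has norm at most $R$. Finally, $\nabla^2f_i(0)=0$ and $\|\nabla f_i(0)\|\le LR^2$, so $\zeta=3$ is valid.

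\emph{The choice of the vectors.} Fix a unit vector $e_1$. Every later $e_k$ will be a unit vector orthogonal to the previous ones and to all queries simulated before it is chosen. Suppose that $e_1,\dots,e_{2p-1}$ are fixed and the first $p-1$ phases have been simulated.

Call a local computation in phase $p$ \emph{exposed} if it takes place in $S_1$, or can be reached from $S_1$ by a chain of messages within this phase. The computations that are not exposed do not depend on the exposed ones, and they include all computations in $S_2$. We simulate the phase in two parts.
\begin{enumerate}
\item Choose $e_{2p}$. Simulate the computations that are not exposed, answering queries with the sums truncated to $k\le2p-1$.
\item Choose $e_{2p+1}$. Simulate the exposed computations, answering queries with the sums truncated to $k\le2p$.
\end{enumerate}
The terms omitted in the first part have odd $k\ge2p+1$, and those omitted in the second have even $k\ge2p+2$. Each of them involves only vectors chosen after the query, so $\xi_k=0$ at the query point. Since $\varphi(0)=\varphi'(0)=\varphi''(0)=0$, all answers agree with the final functions.

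After phase $P$, choose $e_{2P+2},\dots,e_K$ orthogonal also to the average output $\bar x$. The dimension allows all these choices. Then $\xi_k(\bar x)=0$ for the $K/2$ indices $k\ge2P+2$, and so
\[
 f(\bar x)-f(x^*)\ge A\cdot\frac K2\cdot\frac23=\frac{LR^3}{1080\,K^{7/2}}>\e .
\]
With Lemma~\ref{lem:network}, this proves the convex statement.

For the strongly convex statement, add $\frac\mu2\|x\|^2$ to the same functions. The minimizer stays within distance $R$ of the origin, and $\zeta=3$ remains valid because $\mu\le LR$. The new oracle can be simulated from the old one. An output of accuracy $\e\le\mu R^2/2$ for the new problem has accuracy $\mu R^2$ for the old one. The argument above therefore applies with $Q=LR/\mu$.
\end{proof}

\end{document}
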